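# Randomized Shortest Path Interdiction with Convex Costs: Tight Approximation Bounds under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interdiction model of Holzmann and Smith (2021), a leader places $b$ interdictions independently at random, and a follower takes a path of least expected cost. For convex costs, they prove NP-hardness and give a branch-and-bound method. We determine what polynomial time can guarantee. For $b\ge2$, let
$$\Phi_b(Z)=\lfloor Z^{1/b}\rfloor+\big(Z^{1/b}-\lfloor Z^{1/b}\rfloor\big)^b .$$
If the costs are convex and integer and the optimum is at least $Z\ge 2$, we find a strategy of value at least $(1-\epsilon)\Phi_b(Z)$ in polynomial time. Under the Unique Games Conjecture, exceeding $\Phi_b(Z)+\epsilon$ is NP-hard for every fixed $b\ge2$, $Z\ge2$, and $\epsilon>0$. For arbitrary nondecreasing costs, we give an $O(D^{1-1/b})$-approximation, where $D$ is the largest number of arcs on a simple source–sink path. Under the same conjecture, this ratio is optimal up to an absolute constant for every fixed $b\ge2$ and $D$. We also prove that giving all interdictions the same distribution loses at most a factor of two, and that this factor is tight.

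**Keywords:** networks/graphs • interdiction • hardness of approximation • synergy

## 1. Introduction and Motivation

In the shortest path interdiction problem with randomized strategies (SPIP-RS) of Holzmann and Smith (2021), the cost of an arc depends on how many interdictions land on it. Concave costs describe redundant resources and admit a constant-factor approximation. Convex costs describe synergy, as when an inspection succeeds only if two agents are present together. For that case, Holzmann and Smith prove NP-hardness using a growing number of interdictions, and they propose spatial branch and bound.

These results leave room for an approximation scheme for convex costs, and even for an efficient exact method when the number of interdictions is small. We show that, under the Unique Games Conjecture, two interdictions already rule out every constant factor. With integer costs, an efficient algorithm can guarantee roughly the square root of the optimum, and no more.

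Section 1.1 states the problem and gives an example. Section 1.2 discusses earlier work, Section 1.3 collects the tools that we need, and Section 1.4 summarizes the results.

### 1.1. Problem Description and Formulation

Let $G=(\mathcal N,\mathcal A)$ be a directed network with $n$ nodes and $m$ arcs, in which the sink $t$ is reachable from the source $s\ne t$. The leader has $b\ge2$ interdictions. Each arc has a nondecreasing cost function $c_a:\{0,\dots,b\}\to\mathbb Q_+$, given as a table. The function is *convex* if its increments are nondecreasing.

A strategy is a row-stochastic $b\times m$ matrix $X$. Interdiction $h$ selects arc $a$ with probability $x_{ha}$, independently of the other interdictions. If $\tau_a$ counts the interdictions on $a$, then
$$z(X)=\min_{s\text{–}t\text{ paths }P}\ \sum_{a\in P}\mathrm E\,c_a(\tau_a),\qquad z^*=\max_X z(X).$$
An *$\alpha$-approximation* returns $X$ with $z(X)\ge z^*/\alpha$. The *depth* $D\le n-1$ is the largest number of arcs on a simple $s$–$t$ path.

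Define the continuous nondecreasing functions
$$\Gamma(B)=\lfloor B\rfloor+(B-\lfloor B\rfloor)^b,\qquad \Phi_b(Z)=\Gamma(Z^{1/b}).$$
Shifting mass from a smaller fractional number to a larger one increases the sum of their $b$th powers. Hence, for nonnegative $p_i$,
$$\sum_i p_i\le B\quad\Longrightarrow\quad\sum_i\min\{1,p_i\}^b\le\Gamma(B).\tag{1}$$

**Example 1.** For an integer $Z\ge2$, join $Z$ stages in series. Each stage has two parallel arcs. One always costs 1. The other costs $Z$ if all $b$ interdictions select it, and 0 otherwise.

By Lemma 1 below, we may assume that all interdictions select the second arc of stage $i$ with the same probability $x_i$. The value is then $\sum_i\min\{1,Z^{1/b}x_i\}^b$, whose maximum is $\Phi_b(Z)$. Replacing each expected cost $Zx_i^b$ by its chord $Zx_i$, as at the root of the spatial branch-and-bound tree, gives the bound $Z$. For $Z=64$, the true optimum is 8, 4, and 2 when $b=2$, 3, and 6, respectively.

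This instance is easy to solve. We will show, however, that its gap is exactly the limit for polynomial-time algorithms on general networks.

### 1.2. Literature Review

Fulkerson and Harding (1977) solve continuous shortest path interdiction with affine costs by network flow techniques. Our algorithms use their view of an interdiction as a set of node potentials, or equivalently a family of nested cuts. Lunday and Sherali (2012) model synergy among interdiction resources. Nguyen and Thai (2020) give bicriteria algorithms that minimize the budget needed to reach a target distance under nonlinear arc responses. Bertsimas et al. (2016) and Matuschke (2025) study randomized interdiction of flows, in which the leader draws an entire set of arcs jointly.

Holzmann and Smith (2021) is the closest work on our model. They show that identical distributions are optimal for convex costs, and they list approximability among their questions for future research. We know of no earlier polynomial-time approximation guarantee or constant-factor inapproximability result for the convex SPIP-RS.

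For deterministic arc deletion, Khachiyan et al. (2008) prove that ratios below 2 are NP-hard. Lee (2017) rules out every constant under the Unique Games Conjecture of Khot (2002), building on Svensson (2013) and Guruswami and Lee (2016). The deletion budget in those results grows with the input, because a fixed budget permits enumeration.

Our hard network adapts Lee's length-control dictatorship test. The layers, the cyclic shifts, and the wildcard symbol all come from that line of work. We calibrate the network to a fixed number of randomized interdictions and analyze continuous allocations accurately enough to match an algorithm.

A recent preprint (OpenAI 2026) presents a proof of the Unique Games Conjecture. We keep the conjecture as an explicit hypothesis. Combined with that preprint, each of our hardness results becomes an NP-hardness result.

### 1.3. Preliminaries

A strategy is *symmetric* if every row equals the same vector $\mathbf x$. Let $z^{\rm sym}$ be the best value of a symmetric strategy. Because costs are nondecreasing, we may allow $\sum_a x_a\le1$ and assign the remaining probability arbitrarily.

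Write $\ell_a=c_a(0)$. The *gain* and the *price* of arc $a$ are
$$g_a(x)=\mathrm E\,c_a(\mathrm{Bin}(b,x))-\ell_a,\qquad \psi_a(y)=\min\{x\in[0,1]:g_a(x)\ge y\},$$
with $\psi_a(y)=\infty$ if gain $y$ is unattainable.

**Lemma 1** (Holzmann and Smith 2021, Lemma 3 and Proposition 1). *If all costs are convex, then $z^{\rm sym}=z^*$ and every $g_a$ is convex.*

**Lemma 2.** *Let $0<y'\le y$ and $\psi_a(y)<\infty$. Then*
$$\psi_a(y')\le (y'/y)^{1/b}\,\psi_a(y).\tag{2}$$
*If $c_a$ is convex, then also*
$$\psi_a(y')\ge (y'/y)\,\psi_a(y).\tag{3}$$

**Proof.** Retaining each success of $\mathrm{Bin}(b,x)$ independently with probability $\theta$ produces $\mathrm{Bin}(b,\theta x)$. Given any outcome, all successes are retained with probability at least $\theta^b$. Therefore
$$g_a(\theta x)\ge\theta^b g_a(x)\qquad(0\le\theta\le1),\tag{4}$$
which gives (2). If $g_a$ is convex and $x<(y'/y)\psi_a(y)$, then $g_a(x)\le xy/\psi_a(y)<y'$. This gives (3). □

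**Remark 1.** Prices may be irrational. Since $\psi_a(y)\ge y/(b\,c_a(b))$, bisection finds a rational number in $[(1-\epsilon/b)\psi_a(y),\psi_a(y)]$ in time polynomial in the input size and $\log(1/\epsilon)$. By (4), this number yields gain at least $(1-\epsilon)y$. We describe our algorithms with exact prices. Using these lower estimates instead preserves every budget bound and multiplies the guaranteed value by $1-\epsilon$.

Our reduction starts from the following problem.

> **Unique Games $(\eta,R)$.**
>
> **Input:** A bipartite multigraph $(U\cup W,E)$ in which all vertices of $W$ have the same degree, and a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ for each edge. A labeling $\lambda:U\cup W\to[R]$ satisfies $e=(u,w)$ if $\lambda(w)=\pi_e(\lambda(u))$.
>
> **Yes case:** There are a labeling and a set $W'\subseteq W$ with $|W'|\ge(1-\eta)|W|$ such that all edges incident to $W'$ are satisfied.
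>
> **No case:** No labeling satisfies more than an $\eta$ fraction of the edges.

Khot and Regev (2008) show that the Unique Games Conjecture implies the following statement: for every $\eta>0$, there is an $R$ for which distinguishing the two cases is NP-hard. We call a problem *UG-hard* if it is NP-hard under this hypothesis.

### 1.4. Contribution and Overview

Section 2 treats convex integer costs. For every fixed $b\ge2$ and $Z\ge2$, it is UG-hard to distinguish $z^*\ge Z$ from $z^*\le\Phi_b(Z)+\epsilon$ (Theorem 1). A polynomial-time algorithm attains $(1-\epsilon)\Phi_b(z^*)$ whenever $z^*\ge2$ (Theorem 2). The two bounds thus agree at every $Z\ge2$.

Section 3 drops both convexity and integrality. Symmetric strategies always attain half of the optimum, and this fraction is tight (Theorem 3). We use this fact to obtain a $50D^{1-1/b}$-approximation (Theorem 4). A ratio of $D^{1-1/b}/8$, whenever it exceeds 1, is UG-hard even for convex costs (Corollary 1). Section 4 lists open questions.

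## 2. The Convex Case

We prove the lower bound in Section 2.1 and give the matching algorithm in Section 2.2.

### 2.1. Complexity

For $q\ge2$, give $\Omega=\mathbb Z_q\cup\{*\}$ the uniform distribution. For words $\xi,\zeta\in\Omega^R$, say that $\zeta$ *follows* $\xi$ if, in every coordinate $l$, either $\zeta_l=\xi_l+1$ or at least one of the two symbols is $*$.

If $f=\sum_{S\subseteq[R]}f_S$ is the orthogonal (Efron–Stein) decomposition of $f:\Omega^R\to[0,1]$, its low-degree influences are
$$\mathrm{Inf}_l^{K}(f)=\sum_{S\ni l,\ |S|\le K}\|f_S\|_2^2 .$$
Each influence is a convex function of $f$ and is at most 1. Their sum over $l$ is at most $K$.

**Lemma 3.** *For all $q\ge2$ and $\mu>0$, there are $K$ and $\delta>0$, independent of $R$, with the following property. Suppose that $f,f':\Omega^R\to[0,1]$ have means at least $\mu$ and that all their influences $\mathrm{Inf}_l^K$ are at most $\delta$. Then $f(\xi)f'(\zeta)>0$ for some pair in which $\zeta$ follows $\xi$.*

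**Proof.** We use a result of Mossel (2010), in the form given by Lee (2017, Theorem 2.1 and Lemma 3.2). Let $\nu$ be a distribution on $\Omega\times\Omega$ with uniform marginals whose support is a connected bipartite graph. Then there are $K$ and $\delta$, depending only on $\nu$ and $\mu$, such that all $f,f'$ as above satisfy $\mathrm E_{\nu^{\otimes R}}[f(\xi)f'(\zeta)]>0$.

For each $j\in\mathbb Z_q$, put mass $(q-1)/(q(q+1))$ on $(j,j+1)$, and mass $1/(q(q+1))$ on each of $(j,*)$ and $(*,j)$. The marginals are uniform and the support is connected. In every pair in the support of $\nu^{\otimes R}$, the second word follows the first. □

The next proposition replaces each stage of Example 1 by a large layer of arcs. A good labeling identifies a small set of arcs that meets every cheap path, so the leader can concentrate effort and benefit from convexity. Without such a labeling, the leader must in effect interdict whole layers.

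**Proposition 1.** *Fix $b\ge2$, $Z\ge1$, an integer $r\ge1$, and $\epsilon>0$. Let $T=r-1+\lceil Z\rceil$, and fix a rational $B>(T/r)Z^{1/b}$. It is UG-hard to distinguish $z^*\ge Z$ from $z^*\le\Gamma(B)+\epsilon$. This holds for acyclic networks of depth at most $2T+1$ with convex, integer, polynomially bounded costs.*

**Proof.** We first choose constants. Take $\gamma\in(0,1)$, with $1/\gamma$ an integer, so small that
$$T\gamma+\Gamma\!\left(\frac{B}{(1-\gamma)^2}+T\gamma\right)\le\Gamma(B)+\epsilon.\tag{5}$$
Take a multiple $q\ge2$ of $r$ so large that
$$T\left(\frac1r+\frac2q\right)Z^{1/b}\le B-\frac bq.\tag{6}$$
Let $J=(T/\gamma+1)(1/\gamma+1)$, and obtain $K$ and $\delta$ from Lemma 3 with $\mu=\gamma/J$. Finally, take
$$0<\eta<\min\{1/q,\ \gamma\delta^2/(4KTJ)\},$$
and consider an instance of Unique Games $(\eta,R)$.

*Construction.* An *item* is a triple $v=(i,w,\omega)\in[T]\times W\times\Omega^R$, and $i$ is its *layer*. Each layer has $n_0=|W|(q+1)^R>q$ items. Let $M=\lfloor Bn_0\rfloor$, so that
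$$(B-b/q)\,n_0\le M\le Bn_0.\tag{7}$$
Item $v$ is represented by an arc $(v^-,v^+)$ that costs $M^b$ if it receives all $b$ interdictions, and 0 otherwise. All other arcs have constant costs:

- The arc $(s,t)$ costs $T$.
- For each item $v$ in layer $i$, the arc $(s,v^-)$ costs $i-1$ and the arc $(v^+,t)$ costs $T-i$.
- A *connector* $(v^+,v'^-)$ from layer $i$ to layer $j>i$ costs $j-i-1$.

To specify the connectors, for $e\in E$ and $\xi\in\Omega^R$ define the word $\xi^e$ by $\xi^e_{\pi_e(l)}=\xi_l$. We connect $(i,w,\xi^e)$ to $(j,w',\zeta^{e'})$ whenever $i<j$, the edges $e=(u,w)$ and $e'=(u,w')$ share their endpoint in $U$, and $\zeta$ follows $\xi$.

The construction takes polynomial time and has the stated form. A path that uses $k$ items pays exactly $T-k$ on its constant arcs.

*The yes case.* Let $\lambda$ and $W'$ be given. Mark $(i,w,\omega)$ if $w\notin W'$, if $\omega_{\lambda(w)}=*$, or if $\omega_{\lambda(w)}\equiv0\pmod r$. At most $Tn_0(1/r+2/q)$ items are marked. By (6) and (7), a symmetric strategy can give probability $Z^{1/b}/M$ to each marked item. Each of them then has expected cost $Z$.

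Consider a path with no marked item. If $e=(u,w)$ and $w\in W'$, then $\xi^e_{\lambda(w)}=\xi_{\lambda(u)}$. The symbol $\omega_{\lambda(w)}$ therefore increases by one from each item of the path to the next. It never equals 0 modulo $r$, so the path uses at most $r-1$ items. Its cost is at least $T-r+1\ge Z$. Hence $z^*\ge Z$.

*The no case.* By Lemma 1, there is an optimal symmetric strategy $\mathbf x$. Let $p_v=Mx_v$. Item $v$ has expected cost $p_v^b$, and $\sum_vp_v\le Bn_0$. Let $d_v\in[0,T]$ be the distance from $s$ to $v^-$ under the expected costs. The *type* of $v$ is the pair
$$\big(\lfloor d_v/\gamma\rfloor,\ \lfloor\min\{1,p_v\}/\gamma\rfloor\big).$$
There are at most $J$ types. Let $f_{w,i,\kappa}(\omega)$ indicate that $(i,w,\omega)$ has type $\kappa$. For $u\in U$, average over the edges at $u$ to define
$$f_{u,i,\kappa}(\xi)=\mathrm E_{e=(u,w)}\,f_{w,i,\kappa}(\xi^e).$$
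Call $u$ *bad* if $\mathrm{Inf}_l^K(f_{u,i,\kappa})>\delta$ for some $i$, $\kappa$, and $l$. Below, a random $u$ means the endpoint in $U$ of a uniformly random edge.

*Step 1: A random $u$ is bad with probability at most $\gamma$.* For $w\in W$, list every coordinate whose influence on some $f_{w,i,\kappa}$ is at least $\delta/2$. The list has at most $2KTJ/\delta$ members. Label $w$ uniformly at random from its list, or arbitrarily if the list is empty. Label each bad $u$ by a coordinate $l$ that makes it bad.

By convexity of influences,
$$\mathrm E_{e=(u,w)}\,\mathrm{Inf}^K_{\pi_e(l)}(f_{w,i,\kappa})>\delta.$$
Thus $\pi_e(l)$ is on the list of $w$ for at least a $\delta/2$ fraction of the edges at $u$. If bad vertices had probability greater than $\gamma$, the labeling would satisfy an expected fraction of at least $\gamma\delta^2/(4KTJ)>\eta$ of all edges. This contradicts the no case.

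*Step 2: Selecting one type in each layer.* Define
$$B_u=\sum_{i=1}^T\mathrm E_{e=(u,w)}\,\mathrm E_\omega\,p_{(i,w,\omega)}.$$
The vertices of $W$ have equal degrees, so $\mathrm E_uB_u=\sum_vp_v/n_0\le B$. By Step 1, we can fix a vertex $u$ that is not bad and has $B_u\le B/(1-\gamma)$.

Call $\kappa$ *frequent* in layer $i$ if $f_{u,i,\kappa}$ has mean at least $\gamma/J$. In each layer, the means of the frequent types sum to at least $1-\gamma$. Let $\kappa_i$ be a frequent type with the smallest second coordinate, and write $\gamma\kappa_i=(\alpha_i,\theta_i)$. Every item of a frequent type in layer $i$ has $p_v\ge\theta_i$. Consequently,
$$\sum_{i=1}^T\theta_i\le\frac{B_u}{1-\gamma}\le\frac{B}{(1-\gamma)^2}.\tag{8}$$

*Step 3: Bounding the distance.* Call layer $i$ *open* if $\theta_i+\gamma\le1$. In an open layer, every item of type $\kappa_i$ satisfies $\alpha_i\le d_v<\alpha_i+\gamma$ and $p_v<\theta_i+\gamma$.

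Let $i<j$ be consecutive open layers. Lemma 3, applied to $f_{u,i,\kappa_i}$ and $f_{u,j,\kappa_j}$, gives a connector from an item of type $\kappa_i$ in layer $i$ to an item of type $\kappa_j$ in layer $j$. Hence
$$\alpha_j\le\alpha_i+\gamma+(\theta_i+\gamma)^b+(j-i-1).$$
The first open layer $i$ has $\alpha_i\le i-1$. The last open layer $j$ gives
$$z^*\le\alpha_j+\gamma+(\theta_j+\gamma)^b+T-j.$$
When we add these inequalities, each layer that is not open contributes 1. Therefore
$$z^*\le T\gamma+\sum_{i=1}^T\min\{1,\theta_i+\gamma\}^b.$$
If no layer is open, the arc $(s,t)$ gives the same bound. Now (1), (8), and (5) yield $z^*\le\Gamma(B)+\epsilon$. □

**Theorem 1.** *For every fixed $b\ge2$, $Z\ge2$, and $\epsilon>0$, it is UG-hard to distinguish $z^*\ge Z$ from $z^*\le\Phi_b(Z)+\epsilon$. This holds for acyclic networks with convex, integer, polynomially bounded costs.*

**Proof.** In Proposition 1, $T/r\to1$ as $r\to\infty$. We may thus take $B$ so close to $Z^{1/b}$ that $\Gamma(B)\le\Phi_b(Z)+\epsilon/2$. Apply the proposition with $\epsilon/2$. □

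The value of a given rational strategy can be computed in polynomial time. It is therefore also UG-hard to find a strategy of value greater than $\Phi_b(Z)+\epsilon$ when $z^*\ge Z$.

**Corollary 1.** *Fix $b\ge2$ and $D$ with $D^{1-1/b}>8$. It is UG-hard to approximate the convex SPIP-RS within $D^{1-1/b}/8$ on acyclic networks of depth at most $D$.*

**Proof.** Take $T=\lfloor(D-1)/2\rfloor$, $r=\lceil T/2\rceil$, and $Z=T-r+1\ge D/4$. We may choose $B$ arbitrarily close to $2Z^{1/b}$ from above. Since $\Gamma(B)\le B$, Proposition 1 rules out every ratio below $Z^{1-1/b}/2$. Finally,
$$Z^{1-1/b}/2\ge4^{1/b}D^{1-1/b}/8>D^{1-1/b}/8.\qquad\square$$

### 2.2. A Matching Polynomial-Time Algorithm

The optimal strategy in Example 1 raises several stages by one unit and one further stage by a fraction. Our algorithm does the same in a general network, with nested cuts in place of stages.

**Theorem 2.** *Suppose that all costs are convex and integer and that $z^*\ge2$. A symmetric strategy of value at least $(1-\epsilon)\Phi_b(z^*)$ can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

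**Proof.** For a trial value $Z\ge2$, let
$$N=\lfloor Z^{1/b}\rfloor,\qquad \rho=(Z^{1/b}-N)^b.$$
Then $\Phi_b(Z)=N+\rho$. Also $N+1\le Z$, because $Z\ge\max\{2,N^b\}$.

Let $\mathcal A'$ be the set of arcs with nonconstant costs. By integrality, $\psi_a(1)<\infty$ for $a\in\mathcal A'$. We solve
$$\begin{aligned}\min\quad&\sum_{a\in\mathcal A'}\frac{N\psi_a(1)+\psi_a(\rho)}{N+1}\,j_a\\ \text{s.t.}\quad&\phi_v-\phi_u\le\ell_a+j_a\qquad\forall a=(u,v)\in\mathcal A,\\ &\phi_s=0,\quad\phi_t=N+1,\quad 0\le\phi_v\le N+1\quad\forall v\in\mathcal N,\\ &\mathbf j\ge\mathbf 0,\qquad j_a=0\quad\forall a\notin\mathcal A'.\end{aligned}\tag{9}$$
The constraint matrix is totally unimodular and the right-hand sides are integers. If (9) is feasible, we can therefore find an integer optimum in polynomial time. Call the trial *successful* if its optimal value is at most 1.

*Every trial with $Z\le z^*$ is successful.* Let $\mathbf x^*$ be an optimal symmetric strategy. Let $d_v$ be the smaller of $Z$ and the distance from $s$ to $v$ under $\mathbf x^*$. For $a=(u,v)$, put $y_a=\max\{0,d_v-d_u-\ell_a\}$. Then $y_a\le\min\{Z,g_a(x_a^*)\}$, so $\sum_a\psi_a(y_a)\le1$. Since $(N+1)/Z\le1$, multiplying $(\mathbf d,\mathbf y)$ by $(N+1)/Z$ gives a feasible solution of (9).

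We claim that, for $a\in\mathcal A'$ and $k\in[0,1]$,
$$\frac{y_a}{Z}\,\psi_a(k)\le\left(\frac kZ\right)^{1/b}\psi_a(y_a).\tag{10}$$
This is immediate if $k=0$ or $y_a=0$. If $0<k\le y_a$, then (2) bounds the left side by
$$(y_a/Z)^{1-1/b}(k/Z)^{1/b}\psi_a(y_a).$$
If $0<y_a<k$, then (3) bounds it by $(k/Z)\psi_a(y_a)$. Both bounds imply (10).

Applying (10) with $k=1$ and $k=\rho$, we find that the scaled solution has objective value at most
$$\frac{N+\rho^{1/b}}{Z^{1/b}}\sum_a\psi_a(y_a)\le1.$$

*A successful trial yields value $\Phi_b(Z)$.* Take an integer optimum $(\boldsymbol\phi,\mathbf j)$. Say that $a=(u,v)$ *crosses level* $i\in[N+1]$ if $\phi_u<i\le\phi_v$. The arc crosses at most $\ell_a+j_a$ levels. Choose a set $I_a$ of at most $j_a$ crossed levels so that at most $\ell_a$ crossed levels remain.

Give one level the height $\rho$ and all other levels the height 1. Denote the heights by $H_i$, and set
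$$x_a=\sum_{i\in I_a}\psi_a(H_i).$$
The average of $\sum_ax_a$ over the $N+1$ choices of the special level is at most the optimal value of (9). We can thus choose that level so that $\sum_ax_a\le1$.

A convex function with $g_a(0)=0$ is superadditive. The expected cost of $a$ is therefore at least $\ell_a+\sum_{i\in I_a}H_i$, which is at least the total height of the levels that $a$ crosses. Every $s$–$t$ path crosses every level, so it costs at least $N+\rho$.

*Implementation.* Bisect the interval $[2,\,1+\sum_ac_a(b)]$. Move the lower end after a successful trial and the upper end otherwise. The lower end is always successful, and the upper end always exceeds $z^*$. Since $\Phi_b$ is 1-Lipschitz, polynomially many trials give the required accuracy.

In each trial, round $\rho$ down to a nearby rational and estimate prices as in Remark 1. These changes can only decrease the objective coefficients in (9). Rescaling $\epsilon$ completes the proof. □

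For polynomial costs, the degree takes over the role of $b$. For example, quadratic costs of the following form obey the square-root law for every fixed $b\ge2$.

**Corollary 2.** *Let $2\le k\le b$, and restrict the costs to $c_a(\tau)=\sum_{i=0}^kC_{ai}\binom{\tau}{i}$ with nonnegative integers $C_{ai}$. Theorems 1 and 2 hold for this class with $\Phi_k$ in place of $\Phi_b$.*

**Proof.** These costs are convex, and $g_a(x)=\sum_{i=1}^kC_{ai}\binom bi x^i$. Hence (4) and (2) hold with $k$ in place of $b$, and the proof of Theorem 2 applies with that exponent.

In Proposition 1, give each item the cost $C\binom\tau k$, where $C=\lfloor(Bn_0)^k/\binom bk\rfloor$. Its expected cost under a symmetric strategy is $(Mx)^k$, where $M=(C\binom bk)^{1/k}$. Since $\binom bk^{1/k}\le b$, we have $Bn_0-b\le M\le Bn_0$. Thus (7) holds, and the rest of the proof applies with exponent $k$. □

## 3. The General Case

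We now allow arbitrary nondecreasing rational costs. Section 3.1 determines how much of Lemma 1 survives, and Section 3.2 gives the approximation algorithm.

### 3.1. Symmetric Strategies

For $1\le k\le b$, let $\beta_k(x)=\Pr(\mathrm{Bin}(b,x)\ge k)$. For $\mathbf y\in[0,1]^b$, let $P_k(\mathbf y)$ be the probability of at least $k$ successes in independent trials with success probabilities $y_h$. We use four known facts.

1. If $\mu=\sum_hy_h\le k-1$, then $P_k(\mathbf y)\le\beta_k(\mu/b)$ (Hoeffding 1956, Theorem 4).
2. A binomial variable with an integer mean has that mean as a median (Jogdeo and Samuels 1968). Thus $\beta_k(k/b)\ge1/2$.
3. For $x>1/b$, we have $\Pr(\mathrm{Bin}(b,x)\ge bx)>1/4$ (Greenberg and Mohri 2014). Letting $x$ decrease to $(k-1)/b$ gives $\beta_k((k-1)/b)\ge1/4$ for $k\ge2$.
4. The distribution function of a log-concave density is log-concave (Prékopa 1973). This applies to $\beta_k$, whose derivative is proportional to $x^{k-1}(1-x)^{b-k}$.

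**Lemma 4.** *For every $\mathbf y\in[0,1]^b$ with sum $\mu$ and every $k\in[b]$, we have $P_k(\mathbf y)\le2\beta_k(\mu/b)$.*

**Proof.** Facts 1 and 2 cover $\mu\le k-1$ and $\mu\ge k$. If $k=1$ and $\mu<1$, then
$$\beta_1(\mu/b)\ge1-e^{-\mu}\ge\mu/2\ge P_1(\mathbf y)/2.$$

Now let $k\ge2$ and $A=\beta_k((k-1)/b)$. We claim that, whenever $k-1\le\sum_hy_h\le k$,
$$P_k(\mathbf y)\le1-\Big(k-\sum_hy_h\Big)(1-A).\tag{11}$$
This is trivial when the sum is $k$, and it is Fact 1 when the sum is $k-1$. Otherwise, some coordinate is fractional. The left side minus the right side is affine in that coordinate. Move the coordinate in a direction that does not decrease this difference, until either the coordinate or the sum becomes an integer. After at most $b$ moves, the sum is $k-1$ or $k$. This proves (11).

Put $\theta=k-\mu\in(0,1)$. Facts 2 and 4 give
$$2\beta_k(\mu/b)\ge2A^\theta(1/2)^{1-\theta}=(2A)^\theta\ge1+\theta\ln(2A).$$
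The function $\ln(2A)+1-A$ increases on $(0,1]$ and is positive at $A=1/4$. By Fact 3, the last expression is therefore at least $1-\theta(1-A)$. Now apply (11). □

**Theorem 3.** *For arbitrary nondecreasing costs, $z^{\rm sym}\ge z^*/2$. No larger constant is valid for all $b$, even on two parallel arcs.*

**Proof.** Replace every row of an optimal strategy by the average row. We have
$$\mathrm E\,c_a(\tau_a)=\ell_a+\sum_{k=1}^b\big(c_a(k)-c_a(k-1)\big)\Pr(\tau_a\ge k).$$
All coefficients are nonnegative, so Lemma 4 shows that every arc retains at least half of its expected cost.

For tightness, let $b=2k$. Take two parallel arcs, each of which costs 1 if it receives at least $k$ interdictions and 0 otherwise. A deterministic split has value 1. In a symmetric strategy, one arc has probability at most $1/2$. The value is then at most $\Pr(\mathrm{Bin}(2k,1/2)\ge k)$, which tends to $1/2$. □

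### 3.2. Polynomial-Time Approximation Algorithm

Inequality (3) can fail for general costs. We compensate by discarding small gains and replacing the prices with convex surrogates.

**Theorem 4.** *For arbitrary nondecreasing rational costs, the SPIP-RS has a polynomial-time $50D^{1-1/b}$-approximation. In particular, it has a $50n^{1-1/b}$-approximation.*

**Proof.** Let $\bar z$ be the value of the symmetric strategy with $x_a=1/m$ for all $a$. By (4), $\bar z\le z^{\rm sym}\le m^b\bar z$. If $\bar z=0$, then $z^*=0$ by Theorem 3.

Otherwise, we try every value of $D$ in $[n-1]$ and $O(1+b\log m)$ scalings of the costs by powers of two, and we return the best strategy found. We may thus assume that $D$ is known and that
$$3D\le z^{\rm sym}<6D.$$

Let $N=\lfloor D^{1/b}\rfloor$, and define
$$\sigma_a(i)=\max_{k\in[i]}\frac{\psi_a(k)}{k}\qquad(i\in[N]).$$
Let $\Psi_a$ be the convex piecewise-linear function with $\Psi_a(0)=0$ and slope $\sigma_a(i)$ on $[i-1,i]$. Segments of infinite slope are forbidden. We solve
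$$\begin{aligned}\min\quad&\sum_a\Psi_a(j_a)\\ \text{s.t.}\quad&\phi_v-\phi_u\le\lfloor\ell_a\rfloor+j_a\qquad\forall a=(u,v)\in\mathcal A,\\ &\phi_s=0,\quad\phi_t=N,\quad\boldsymbol\phi\in[0,N]^n,\quad\mathbf j\in[0,N]^m.\end{aligned}\tag{12}$$
With one variable for each unit segment, (12) is a totally unimodular linear program.

We first show that its optimal value is at most 1. Take a best symmetric strategy $\mathbf x^*$, and give arc $a$ the length $\lfloor\ell_a\rfloor+\lfloor g_a(x_a^*)\rfloor$. Rounding costs a simple path at most $2D$, so the $s$–$t$ distance remains at least $D$.

Let $\mathbf d$ be the resulting distances from $s$, truncated at $D$, and put $y_a=\max\{0,d_v-d_u-\lfloor\ell_a\rfloor\}$. Each $y_a$ is an integer in $[0,D]$, and $\sum_a\psi_a(y_a)\le1$. The solution $(N/D)(\mathbf d,\mathbf y)$ satisfies the constraints of (12).

If $1\le k\le y_a$, then (2) gives $\psi_a(k)/k\le y_a^{-1/b}\psi_a(y_a)$. This bounds every slope of $\Psi_a$ on $[0,Ny_a/D]$. Hence
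$$\Psi_a(Ny_a/D)\le\frac ND\,y_a^{1-1/b}\,\psi_a(y_a)\le\psi_a(y_a),$$
and the optimal value of (12) is at most 1.

Now take an integer optimum of (12). Set $k_a=\lceil j_a/2\rceil$ and $x_a=\psi_a(k_a)$. If $j_a\ge1$, then at least $k_a$ of the first $j_a$ slopes are at least $\sigma_a(k_a)$. Thus
$$x_a\le k_a\sigma_a(k_a)\le\Psi_a(j_a),$$
and $\sum_ax_a\le1$.

Arc $a=(u,v)$ has expected cost at least $\ell_a+j_a/2\ge(\phi_v-\phi_u)/2$. The strategy therefore has value at least $N/2\ge D^{1/b}/4$. By Theorem 3, $z^*<12D$, so the ratio is at most $48D^{1-1/b}$. Remark 1 with $\epsilon=1/25$ gives the stated constant. □

## 4. Conclusion and Future Work

Under the Unique Games Conjecture, and unless P = NP, $\Phi_b(Z)$ is the supremum of the values that polynomial time can guarantee on convex integer instances with optimum at least $Z\ge2$. Under the same assumptions, the best approximation ratio for fixed $b\ge2$ and depth $D$ is $\Theta(D^{1-1/b})$, with absolute constants. This order is the same for convex costs as for arbitrary nondecreasing costs.

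Several questions remain. We have not determined the exact guarantee for $1<Z<2$, or the best constant in the depth bound. Our hard networks are much larger than their depth, so the best ratio as a function of $n$ alone may be well below $n^{1-1/b}$. Finally, the reduction uses a dense set of connectors, and planar networks might admit stronger guarantees.

## References

Bertsimas D, Nasrabadi E, Orlin JB (2016) On the power of randomization in network interdiction. *Oper. Res. Lett.* 44(1):114–120.

Fulkerson DR, Harding GC (1977) Maximizing the minimum source-sink path subject to a budget constraint. *Math. Programming* 13(1):116–118.

Greenberg S, Mohri M (2014) Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.* 86:91–98.

Guruswami V, Lee E (2016) Simple proof of hardness of feedback vertex set. *Theory Comput.* 12(6):1–11.

Hoeffding W (1956) On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27(3):713–721.

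Holzmann T, Smith JC (2021) The shortest path interdiction problem with randomized interdiction strategies: Complexity and algorithms. *Oper. Res.* 69(1):82–99.

Jogdeo K, Samuels SM (1968) Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* 39(4):1191–1195.

Khachiyan L, Boros E, Borys K, Elbassioni K, Gurvich V, Rudolf G, Zhao J (2008) On short paths interdiction problems: Total and node-wise limited interdiction. *Theory Comput. Systems* 43(2):204–233.

Khot S (2002) On the power of unique 2-prover 1-round games. *Proc. 34th ACM Sympos. Theory Comput.*, 767–775.

Khot S, Regev O (2008) Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. System Sci.* 74(3):335–349.

Lee E (2017) Improved hardness for cut, interdiction, and firefighter problems. *Proc. 44th ICALP*. Numbering follows arXiv:1607.05133.

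Lunday BJ, Sherali HD (2012) Network interdiction to minimize the maximum probability of evasion with synergy between applied resources. *Ann. Oper. Res.* 196(1):411–442.

Matuschke J (2025) Stronger hardness for maximum robust flow and randomized network interdiction. Preprint, arXiv:2511.06505.

Mossel E (2010) Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19(6):1713–1756.

Nguyen LN, Thai MT (2020) Length-bounded paths interdiction in continuous domain for network performance assessment. Preprint, arXiv:2009.09955.

OpenAI (2026) The Unique Games Theorem. Preprint, September 23, github.com/openai/math.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343.

Svensson O (2013) Hardness of vertex deletion and project scheduling. *Theory Comput.* 9(24):759–781.
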